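\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}

\begin{document}
\title[Representation of poverty indices]{An Elementary Proof of the Asymptotic Representation Theorem for Poverty Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lo and Sall represented the general poverty index, uniformly in time and in the choice of the index, by a functional empirical process and a residual process. We give a short proof which uses neither quantile processes nor any functional limit theorem. It rests on an estimate of the probability that a path visits a small rectangle, and on one Taylor expansion. Several of the original hypotheses are not needed. The printed statement requires some corrections. In particular, it fails for unrestricted classes of deprivation functions, and for these we identify the missing term.
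\end{abstract}

\maketitle

The axiomatic work of Sen \cite{sen} gave rise to many measures of poverty, which are reviewed by Zheng \cite{zheng}. Inference on them relies on asymptotic laws, first obtained for particular indices or families, as in \cite{bfz} and \cite{dd}. The General Poverty Index (GPI) puts most of these measures into a single formula; see \cite{logpi}.

For longitudinal data, Lo and Sall \cite{ls} linearized the GPI uniformly in time and in the functions defining it. Their proof compares integrals of empirical quantile functions. It then calls on a weak convergence theorem for a residual process, obtained in \cite{lonote} from covariance calculations, finite-dimensional limits and a tightness criterion. The representation is restated and applied in \cite{lsm}, and results for a fixed time are given in \cite{portal} and \cite{sl}. We know of no other proof of the statement that is uniform in time.

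\medskip

\noindent Our point is that no limiting process is needed. We keep from \cite{ls} the idea of writing the index as a quotient and expanding its weights. To justify the expansion, it suffices that the empirical distribution functions converge at rate $n^{-1/2}$ and that ties have bounded size, at all times simultaneously. We prove both facts directly from one estimate. The rate comes from cutting the event that a path lies below a given point into disjoint small pieces. Only lower binomial tails then occur, and these are sub-Gaussian, so that no truncation is required.

The tools are classical. We use Kolmogorov's dyadic argument, Koksma's inequality, and a one-sided form of the chaining of sets by inclusion due to Dudley \cite{dudley}. The lower tail bound is a special case of the one in Maurer \cite{maurer}. We do not claim the rate itself as new: central limit theorems for time-dependent empirical processes are proved by Kuelbs, Kurtz and Zinn \cite{kkz}. Ties among fractional Brownian motions are bounded by Kevei and Mason \cite{km}. No result of these papers is assumed below.

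\medskip

\noindent The setting is that of \cite{ls}. The incomes $Y,Y_{1},Y_{2},\dots$ are independent, identically distributed, nonnegative random elements of $C([0,T])$. At time $t$, the distribution function of $Y(t)$ is $G_{t}$, and the first $n$ incomes have empirical distribution function $G_{t,n}$ and order statistics $Y_{1,n}(t)\leq \dots \leq Y_{n,n}(t)$. The poverty line $Z(t)>0$ need not be continuous in $t$. The number of poor in the sample is $Q_{n}=nG_{t,n}(Z(t))$.

An index is specified by positive functions $A\in \mathcal{C}_{1}$ and $w\in \mathcal{C}_{2}$, a continuous deprivation function $d:[0,1]\rightarrow [0,1]$ in a class $\mathcal{C}_{3}$, and a vector $\mu \in \mathcal{C}_{4}\subset \mathbb{N}^{4}$. For
\[
\phi =(A,w,d,\mu ,t)\in \Phi =\mathcal{C}_{1}\times \mathcal{C}_{2}\times \mathcal{C}_{3}\times \mathcal{C}_{4}\times [0,T]
\]
and $B(Q)=w(1)+\dots +w(Q)$, the GPI is
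\[
J_{n}(\phi )=\frac{A(Q_{n},n,Z(t))}{nB(Q_{n})}\sum_{j=1}^{Q_{n}}w(\mu _{1}n+\mu _{2}Q_{n}-\mu _{3}j+\mu _{4})\,d\Big(1-\frac{Y_{j,n}(t)}{Z(t)}\Big),
\]
with $J_{n}=0$ if $Q_{n}=0$. The two processes of the representation are
\begin{align*}
\alpha _{t,n}(g)&=\frac{1}{\sqrt{n}}\sum_{j=1}^{n}\{g(Y_{j}(t))-\mathbb{E}g(Y(t))\},\\
\beta _{n}(t,\nu )&=\frac{1}{\sqrt{n}}\sum_{j=1}^{n}\{G_{t,n}(Y_{j}(t))-G_{t}(Y_{j}(t))\}\,\nu (Y_{j}(t)).
\end{align*}
The symbols $o_{P}^{\ast }$ and $O_{P}^{\ast }$ refer to outer probability as $n\rightarrow \infty $. \emph{They are always uniform in $\phi \in \Phi $.}

\section{Fundamental Theorem}

\noindent Put $q=G_{t}(Z(t))$, $q_{n}=Q_{n}/n$ and, for $y\geq 0$,
\[
e(y)=1_{(y\leq Z(t))},\qquad \gamma (y)=d\big((1-y/Z(t))^{+}\big)\,e(y).
\]
To each triple $(A,w,\mu )$ are attached a normalization $h(n,Q)>0$ and two functions $c$ and $\pi $ of two real variables, none of which depends on $t$ or $d$. Throughout, $(f,\psi )$ stands for either $(c,\gamma )$ or $(\pi ,e)$, and
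\begin{gather*}
g_{f}=f(q,G_{t})\,\psi ,\qquad k_{f}=\partial _{1}f(q,G_{t})\,\psi ,\qquad \nu _{f}=\partial _{2}f(q,G_{t})\,\psi ,\\
H_{f}=\int g_{f}\,dG_{t},\qquad K_{f}=\int k_{f}\,dG_{t},\qquad L_{f}=\alpha _{t,n}(g_{f}+K_{f}e)+\beta _{n}(t,\nu _{f}).
\end{gather*}
The hypotheses keep their labels from \cite{ls}.

\begin{itemize}
\item[(HP0)] For some constants $\beta $ and $\xi $, $0<\beta <\inf_{t}q\leq \sup_{t}q<\xi <1$.

\item[(HP2a)] Uniformly in $1\leq j\leq Q_{n}$,
\[
\frac{A(Q_{n},n,Z(t))\,w(\mu _{1}n+\mu _{2}Q_{n}-\mu _{3}j+\mu _{4})}{h(n,Q_{n})}=c(q_{n},j/n)+o_{P}^{\ast }(n^{-1/2}).
\]

\item[(HP2b)] Uniformly in $1\leq j\leq Q_{n}$,
\[
\frac{w(j)}{h(n,Q_{n})}=\frac{1}{n}\pi (q_{n},j/n)+o_{P}^{\ast }(n^{-3/2}).
\]

\item[(HP2c)] Condition (HP2a) holds with $h(n,Q)=B(Q)$.

\item[(HP3)] The first partial derivatives of all the functions $c$ and $\pi $ form a uniformly equicontinuous family on $\mathcal{R}=[\beta ,\xi ]\times [0,1]$. (If this is given on $[\beta ,\xi ]\times (0,1)$, extend by continuity.)

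\item[(HP5)] Each $G_{t}$ is continuous.

\item[(HP6)] There are constants $0<H_{0}<H_{\infty }<\infty $ such that $H_{c}$ and $H_{\pi }$ lie in $(H_{0},H_{\infty })$ for all $\phi $.

\item[(HP7)] There are $K_{0},\delta ,r>0$ such that, whenever $|s-t|\leq \delta $,
\[
\left| \tfrac{1}{3}-\mathbb{E}\,G_{t}(Y(t))G_{s}(Y(s))\right| \leq K_{0}|s-t|^{1+r}.
\]
\end{itemize}

Call a uniformly bounded family of functions on an interval \emph{regular} if, for each $\epsilon >0$, there is $V_{\epsilon }<\infty $ such that every member is uniformly within $\epsilon $ of a function of total variation at most $V_{\epsilon }$. This is the uniformly bounded $\epsilon $-variation of \cite{frankova}. Bounded families of monotone functions are regular. So are bounded equicontinuous families on $[0,1]$, by approximation with step functions. In particular, every finite class $\mathcal{C}_{3}$ is regular.

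\begin{theorem}
\label{main} Assume (HP0), (HP2a), (HP2b), (HP3) and (HP5)--(HP7). Let
\begin{gather*}
J(\phi )=H_{c}/H_{\pi },\qquad K=H_{\pi }^{-1}K_{c}-H_{c}H_{\pi }^{-2}K_{\pi },\\
g_{t}=H_{\pi }^{-1}g_{c}-H_{c}H_{\pi }^{-2}g_{\pi }+Ke,\qquad \nu _{t}=H_{\pi }^{-1}\nu _{c}-H_{c}H_{\pi }^{-2}\nu _{\pi }.
\end{gather*}
\begin{itemize}
\item[(i)] If $\mathcal{C}_{3}$ is regular, then, uniformly in $\phi \in \Phi $,
\begin{equation}
\sqrt{n}(J_{n}(\phi )-J(\phi ))=\alpha _{t,n}(g_{t})+\beta _{n}(t,\nu _{t})+o_{P}^{\ast }(1). \tag{R}
\end{equation}

\item[(ii)] For an arbitrary class $\mathcal{C}_{3}$, the same formula holds with
\[
\rho _{n}=n^{-1/2}\left\{ H_{\pi }^{-1}\alpha _{t,n}(e)\,\alpha _{t,n}(k_{c})-H_{\pi }^{-2}L_{\pi }\,\alpha _{t,n}(g_{c})\right\}
\]
added to its right side. Hence (R) is true if and only if $\rho _{n}=o_{P}^{\ast }(1)$.

\item[(iii)] If (HP2c) replaces (HP2a) and (HP2b), no function $\pi $ is needed. Both assertions then hold with $\rho _{n}=n^{-1/2}\alpha _{t,n}(e)\,\alpha _{t,n}(k_{c})$ and
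\begin{equation}
J=H_{c},\qquad K=K_{c},\qquad g_{t}=g_{c}+Ke,\qquad \nu _{t}=\nu _{c}. \tag{RD}
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
We have dropped from \cite{ls} the Glivenko--Cantelli hypothesis (HP1), the monotonicity hypothesis (HP4), and the strict increase and equicontinuity of the $G_{t}$. We have also corrected the following misprints.

First, $\nu _{f}$ is printed with $\partial _{1}f$, although the proof in \cite{ls} produces $\partial _{2}f$. Second, (HP2b) is printed with the rate $n^{-1/2}$. That rate would allow $\pi $ to be replaced by $2\pi $, which halves $J$ without changing $J_{n}$. Both corrections agree with the authors' later restatement \cite{lsm}. Third, we read (HP2c) and (RD) as they are used at the end of the proof in \cite{ls}: $h=B$, the approximation is uniform over the indices considered, and the term $K_{c}e$ is retained.

The sign of $h$ is not specified in \cite{ls}. We use $h>0$ only for the bounds of Lemma \ref{bounded}. Such bounds are treated in \cite{ls} as part of (HP3). On that reading the lemma can be skipped, and the sign of $h$ is immaterial.
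\end{remark}

\begin{remark}
Formula (R) is stated in \cite{ls} with no condition such as regularity on $\mathcal{C}_{3}$, while \cite{lsm} assumes $|d^{\prime }|\leq M$, which implies regularity. Without some restriction (R) is false, so $\rho _{n}$ cannot be omitted from (ii).

Indeed, let $Y$ be constant in time and exponentially distributed, with median $Z$. Take $A=h=n$ and $w=c=\pi =1$. Let $\mathcal{C}_{3}$ consist of all continuous maps of $[0,1]$ onto itself for which $H_{c}=\int \gamma \,dG_{t}\geq 1/4$. All the hypotheses of \cite{ls}, and those of Theorem \ref{main}(ii), hold, with $J=2H_{c}$, $g_{t}=2\gamma -4H_{c}e$ and $\nu _{t}=0$. For every sample, some $d\in \mathcal{C}_{3}$ vanishes at all the observed poverty gaps. For this $d$ we have $J_{n}=0$, and
\[
\left| \sqrt{n}(J_{n}-J)-\alpha _{t,n}(g_{t})\right| =4H_{c}|\alpha _{t,n}(e)|\geq \sqrt{n}\,|q_{n}-\tfrac{1}{2}|.
\]
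The right side does not tend to zero in probability.
\end{remark}

\section{PROOFS}

\noindent We first study the sample, then bound the weights, and finally expand the index. The letter $C$ denotes constants which depend only on the hypotheses and may change from line to line.

\begin{lemma}
\label{sample} Under (HP5) and (HP7):
\begin{itemize}
\item[(a)] almost surely, there is no time at which five of the $Y_{j}$ are equal;

\item[(b)] $\Delta _{n}:=\sup_{t,y}|G_{t,n}(y)-G_{t}(y)|=O_{P}^{\ast }(n^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Rescale time so that $T=1$, and put $U(t)=G_{t}(Y(t))$ and $U_{j}(t)=G_{t}(Y_{j}(t))$. Since $Y$ is continuous and $Y(t)$ has no atoms, dominated convergence shows that $G_{t}(y)$ is jointly continuous in $(t,y)$. Thus $U$ has continuous paths. Each $U(t)$ is uniform on $[0,1]$, so $\mathbb{E}U(t)^{2}=1/3$ and (HP7) gives
\[
\mathbb{E}(U(t)-U(s))^{2}\leq C|t-s|^{1+r}.
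\]
This holds for all $s$ and $t$, because $U$ is bounded.

Let $I=[a,a+\eta ]\subset [0,1]$ and $\omega _{I}=\sup_{t\in I}|U(t)-U(a)|$. By binary expansion and continuity, $\omega _{I}$ is at most the sum over $m\geq 1$ of the largest absolute increment of $U$ across one of the $2^{m}$ equal parts of $I$. Bounding a maximum of squares by their sum, we get
\[
\Vert \omega _{I}\Vert _{2}\leq \sum_{m\geq 1}\big(2^{m}C(\eta 2^{-m})^{1+r}\big)^{1/2}\leq C\eta ^{1/2}.
\]
For $k\geq 0$, divide the unit square into $16^{k}$ closed \emph{cells of level $k$}, of width $8^{-k}$ and height $2^{-k}$. If the graph of $U$ meets the cell $I\times [v,v+2^{-k}]$, then either $\omega _{I}>2^{-k}$ or $U(a)\in [v-2^{-k},v+2^{1-k}]$. By Chebyshev's inequality,
\begin{equation}
\mathbb{P}(U\text{ meets a given cell of level }k)\leq C4^{k}8^{-k}+3\cdot 2^{-k}\leq C2^{-k}. \label{cell}
\end{equation}

(a) The graphs of five given $U_{j}$ have a common point with probability at most $16^{k}(C2^{-k})^{5}$, which tends to zero as $k\rightarrow \infty $. There are countably many choices of five indices.

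(b) Given $(t,u)\in [0,1]^{2}$, choose nested cells of levels $0,1,2,\dots $ containing this point. Among the continuous paths $x:[0,1]\rightarrow [0,1]$, let $S_{k}$ be the set of those which stay strictly below the $k$th cell throughout its time interval. These sets increase from $S_{0}=\emptyset $, and by continuity their union is $\{x:x(t)<u\}$. Hence
\begin{equation}
\{x:x(t)<u\}=\bigsqcup_{k\geq 1}(S_{k}\setminus S_{k-1}). \label{pieces}
\end{equation}
The set $S_{k}\setminus S_{k-1}$ is determined by the $k$th cell. Each of its paths meets the $(k-1)$th cell, by the intermediate value theorem. So, as $(t,u)$ varies, it ranges over a family $\mathcal{D}_{k}$ of at most $16^{k}$ sets $D$, each with $p_{D}:=\mathbb{P}(U\in D)\leq C2^{-k}$ by (\ref{cell}).

Put $W(D)=n^{-1/2}\sum_{j\leq n}(p_{D}-1_{(U_{j}\in D)})$. For $\theta >0$ and $s=\theta /\sqrt{n}$,
\[
\mathbb{E}\exp (\theta W(D))\leq \exp \{np_{D}(\exp (-s)-1+s)\}\leq \exp (p_{D}\theta ^{2}/2).
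\]
Take $\theta =2^{k/2}$ and $M_{k}=\max_{D\in \mathcal{D}_{k}}W(D)^{+}$. Jensen's inequality gives
\[
\exp (\theta \,\mathbb{E}M_{k})\leq 1+\sum_{D\in \mathcal{D}_{k}}\mathbb{E}\exp (\theta W(D))\leq C16^{k}.
\]
Thus $\mathbb{E}M_{k}\leq Ck2^{-k/2}$, and $M=\sum_{k\geq 1}M_{k}$ satisfies $\mathbb{E}M\leq C$ for every $n$. Since $W$ is countably additive, (\ref{pieces}) yields, for all $(t,u)$,
\[
n^{-1}\#\{j\leq n:U_{j}(t)<u\}\geq u-M/\sqrt{n}.
\]
The same argument applied to $1-U$ provides $M^{\prime }\geq 0$ with $\mathbb{E}M^{\prime }\leq C$ and
\[
n^{-1}\#\{j\leq n:U_{j}(t)>u\}\geq 1-u-M^{\prime }/\sqrt{n}.
\]
Now let $u=G_{t}(y)$. Then $U_{j}(t)<u$ implies $Y_{j}(t)<y$, and $U_{j}(t)>u$ implies $Y_{j}(t)>y$. Therefore $\sqrt{n}\Delta _{n}\leq M+M^{\prime }$, and Markov's inequality gives (b).
\end{proof}

The next lemma is obvious when there are finitely many functions $c$ and $\pi $.

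\begin{lemma}
\label{bounded} Under the hypotheses of Theorem \ref{main}, the functions $c$ and $\pi $ and their first partial derivatives are uniformly bounded on $\mathcal{R}$.
\end{lemma}

\begin{proof}
Fix $t$ and $d$, and let $f$ range over the functions $c$, or over the functions $\pi $. By (HP3), each $f$ is within $C$, in the norm of $C^{1}(\mathcal{R})$, of its affine approximation at the centre of $\mathcal{R}$. If the norms $\Vert f\Vert _{C^{1}}$ were unbounded, some sequence $f_{m}/\Vert f_{m}\Vert _{C^{1}}$, with $\Vert f_{m}\Vert _{C^{1}}\rightarrow \infty $, would therefore converge uniformly to an affine function $\ell \neq 0$.

The left sides of (HP2a) and (HP2b) are nonnegative. So, with probability tending to one, $f_{m}(q_{n},j/n)\geq -1$ for all $m$ and all $1\leq j\leq Q_{n}$, and hence
\begin{equation}
\ell (q_{n},j/n)\geq 0\qquad (1\leq j\leq Q_{n}). \label{positive}
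\end{equation}
As $q_{n}\rightarrow q$, it follows that $\ell (q,\cdot )\geq 0$ on $[0,q]$. This affine function is thus either zero or strictly positive on $(0,q)$. The second case is impossible, since (HP6) gives $\int \ell (q,G_{t})\psi \,dG_{t}=0$ and $\int \psi \,dG_{t}>0$. So $\ell (x,u)=b(x-q)$ with $b\neq 0$. But then the probability of (\ref{positive}) tends to $1/2$ by the de Moivre--Laplace theorem, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (HP0) and Lemma \ref{sample}, we may work on events of probability tending to one on which, for all $t$, $q_{n}\in [\beta ,\xi ]$ and no five incomes are tied. Divide the numerator and the denominator of $J_{n}(\phi )$ by $nh(n,Q_{n})$. By (HP2a) and (HP2b), we obtain $J_{n}(\phi )=N_{c}/N_{\pi }$, where
\[
N_{f}=\frac{1}{n}\sum_{j=1}^{n}f(q_{n},j/n)\,\psi (Y_{j,n}(t))+o_{P}^{\ast }(n^{-1/2}).
\]

For $y=Y_{j,n}(t)$ we have $0\leq G_{t,n}(y)-j/n\leq 3/n$. The point $(q_{n},j/n)$ is therefore within $2\Delta _{n}+3/n=O_{P}^{\ast }(n^{-1/2})$ of $(q,G_{t}(y))$. Taylor's formula, with (HP3) and Lemma \ref{bounded}, gives uniformly in $j$
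\[
f(q_{n},j/n)=f+(q_{n}-q)\,\partial _{1}f+(G_{t,n}(y)-G_{t}(y))\,\partial _{2}f+o_{P}^{\ast }(n^{-1/2}),
\]
where $f$ and its derivatives on the right are evaluated at $(q,G_{t}(y))$. Multiply by $\psi (y)$ and average over $j$. Since $\sqrt{n}(q_{n}-q)=\alpha _{t,n}(e)$ and the sample mean of $k_{f}$ is $K_{f}+n^{-1/2}\alpha _{t,n}(k_{f})$, the result is
\begin{equation}
\sqrt{n}(N_{f}-H_{f})=L_{f}+n^{-1/2}\alpha _{t,n}(e)\,\alpha _{t,n}(k_{f})+o_{P}^{\ast }(1). \label{expansion}
\end{equation}

We now estimate the terms. By their definitions, $\alpha _{t,n}(e)$ and $\beta _{n}(t,\nu _{f})$ are at most $C\sqrt{n}\Delta _{n}=O_{P}^{\ast }(1)$ in absolute value. If $g$ is uniformly within $\epsilon $ of a function of total variation at most $V$, integration by parts (Koksma's inequality) gives
\begin{equation}
n^{-1/2}|\alpha _{t,n}(g)|\leq 2\epsilon +V\Delta _{n}. \label{koksma}
\end{equation}
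The functions $g_{\pi }$ have uniformly bounded variation by Lemma \ref{bounded}, so (\ref{koksma}) with $\epsilon =0$ shows that $L_{\pi }=O_{P}^{\ast }(1)$. It also follows from (\ref{koksma}) that $n^{-1/2}\alpha _{t,n}(g)=o_{P}^{\ast }(1)$ uniformly over any regular family. Regularity is preserved by products and by monotone changes of variable. Hence the family of the $k_{\pi }$ is regular, and so are those of the $g_{c}$ and the $k_{c}$ when $\mathcal{C}_{3}$ is regular. In that case $\rho _{n}=o_{P}^{\ast }(1)$, so (i) follows from (ii).

To prove (ii), write $a_{n}=N_{c}-H_{c}$ and $b_{n}=N_{\pi }-H_{\pi }$. By (\ref{expansion}), these estimates, and the boundedness of $g_{c}$ and $k_{c}$,
\[
\sqrt{n}\,b_{n}=L_{\pi }+o_{P}^{\ast }(1)=O_{P}^{\ast }(1),\qquad a_{n}=n^{-1/2}\alpha _{t,n}(g_{c})+o_{P}^{\ast }(1)=O_{P}^{\ast }(1).
\]
In view of (HP6), expanding the quotient $(H_{c}+a_{n})/(H_{\pi }+b_{n})$ gives
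\[
\sqrt{n}(J_{n}-J)=H_{\pi }^{-1}\sqrt{n}\,a_{n}-H_{\pi }^{-2}(H_{c}+a_{n})L_{\pi }+o_{P}^{\ast }(1).
\]
Substitute (\ref{expansion}) for $\sqrt{n}\,a_{n}$ in the first term, and the estimate of $a_{n}$ in the second. The right side becomes
\[
H_{\pi }^{-1}L_{c}-H_{c}H_{\pi }^{-2}L_{\pi }+\rho _{n}+o_{P}^{\ast }(1)=\alpha _{t,n}(g_{t})+\beta _{n}(t,\nu _{t})+\rho _{n}+o_{P}^{\ast }(1),
\]
which is (ii).

Under (HP2c) the denominator is exactly one, so $J_{n}=N_{c}$. The arguments concerning $c$ did not involve $\pi $. Thus (iii) is (\ref{expansion}) for $f=c$, together with (\ref{koksma}) when $\mathcal{C}_{3}$ is regular.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bfz} Bishop, J. A., Formby, J. P. and Zheng, B. (1997). Statistical inference and the Sen index of poverty. \emph{Internat. Econom. Rev.} \textbf{38}, 381--387.

\bibitem{dd} Davidson, R. and Duclos, J.-Y. (2000). Statistical inference for stochastic dominance and for the measurement of poverty and inequality. \emph{Econometrica} \textbf{68}, 1435--1464.

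\bibitem{dudley} Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} \textbf{6}, 899--929.

\bibitem{frankova} Fra\v{n}kov\'{a}, D. (1991). Regulated functions. \emph{Math. Bohem.} \textbf{116}, 20--59.

\bibitem{km} Kevei, P. and Mason, D. M. (2016). Bahadur--Kiefer representations for time dependent quantile processes. arXiv:1606.06045.

\bibitem{kkz} Kuelbs, J., Kurtz, T. and Zinn, J. (2013). A CLT for empirical processes involving time-dependent data. \emph{Ann. Probab.} \textbf{41}, 785--816.

\bibitem{lonote} Lo, G. S. (2010). A simple note on some empirical stochastic process as a tool in uniform L-statistics weak laws. \emph{Afr. Stat.} \textbf{5}, 245--251. arXiv:1405.5577.

\bibitem{logpi} Lo, G. S. (2012). The general poverty index. arXiv:1208.3770.

\bibitem{portal} Lo, G. S., Mergane, P. D., Kpanzou, T. A. and Haidara, M. C. (2018). Asymptotic representations of statistics in the functional empirical process: a portal and some applications. arXiv:1803.09055.

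\bibitem{ls} Lo, G. S. and Sall, S. T. (2010). Asymptotic representation theorems for poverty indices. \emph{Afr. Stat.} \textbf{5}, 238--244. arXiv:1405.5578.

\bibitem{lsm} Lo, G. S., Sall, S. T. and Mergane, P. D. (2014). Functional weak laws for the weighted mean losses or gains and applications. arXiv:1306.5431v2.

\bibitem{maurer} Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.} \textbf{4}(1), Article 15.

\bibitem{sl} Seck, C. T. and Lo, G. S. (2017). Uniform weak convergence of poverty measures with relative poverty lines. arXiv:1711.06249.

\bibitem{sen} Sen, A. K. (1976). Poverty: an ordinal approach to measurement. \emph{Econometrica} \textbf{44}, 219--231.

\bibitem{zheng} Zheng, B. (1997). Aggregate poverty measures. \emph{J. Econ. Surveys} \textbf{11}, 123--162.

\end{thebibliography}

\end{document}
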